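# SYMMETRIZATION INEQUALITIES FOR ARBITRARY FUNCTIONS OF INDEPENDENT RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

> Let $Z$ be an integrable real function of $n$ independent random variables, and let $\Delta_i$ be the change in $Z$ when the $i$th variable is resampled. We prove that $Z-\mathbb EZ$ is dominated in the convex order by $4\sum_i\varepsilon_i\Delta_i$, where the $\varepsilon_i$ are independent random signs. In particular, Pisier's inequality for real functions on the discrete cube holds with a constant that depends neither on the dimension nor on the exponent. For the maximum of $N$ statistics, the best factor valid for all $n$ is of order $\log\log N$. For the maximum of finitely many sums of independent integrable variables, the fluctuations are dominated in the convex order by a numerical multiple of one symmetrized sum, taken at the maximizing index.

*AMS subject classifications.* Primary 60E15; secondary 46B09, 60F10.

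*Key words and phrases.* Concentration inequalities, symmetrization, convex order, Pisier's inequality, empirical processes.

## 1. Introduction

For integrable real random variables, write $U\preceq V$ if $\mathbb E\Psi(U)\le\mathbb E\Psi(V)$ for every convex function $\Psi:\mathbb R\to\mathbb R$. In Gaussian space, many concentration inequalities follow from a single comparison of this kind.

**THEOREM 1** (Maurey and Pisier [17]). *Let $G,G'$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $f:\mathbb R^n\to\mathbb R$ be Lipschitz. Then*
$$f(G)-\mathbb Ef(G)\ \preceq\ \frac\pi2\,\langle\nabla f(G),G'\rangle .$$

Given $G$, the right-hand side is linear. Questions about moments, Laplace transforms or integrated tails of $f(G)$ are therefore reduced to the same questions for a linear form. The proof relies on rotation invariance. Our purpose is to establish such a reduction for every product measure.

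### 1.1. *Symmetrization and the entropy method*

Throughout, $X=(X_1,\dots,X_n)$ has independent coordinates with values in arbitrary measurable spaces, and $X'$ is an independent copy of $X$. The $\varepsilon_i$ are independent symmetric signs, independent of everything else. For a measurable function $\zeta$, set $Z=\zeta(X)$, $Z'=\zeta(X')$ and
$$\Delta_i=Z-\zeta(X_1,\dots,X_{i-1},X_i',X_{i+1},\dots,X_n),\qquad W=\sum_{i=1}^n\varepsilon_i\Delta_i. \tag{1}$$
Given $X$, the variable $W$ is a sum of independent symmetric variables. If $Z$ is itself a sum of independent terms, then $Z-Z'$ has the law of $W$. This gives the classical symmetrization inequality $Z-\mathbb EZ\preceq W$.

For nonlinear statistics, the usual tool is the entropy method of Ledoux [11]. Massart ([13], Lemma 8) bounded the entropy of $e^{\lambda Z}$ in terms of the $\Delta_i$ and derived explicit constants in Talagrand's inequalities for empirical processes [21]. He asked whether a supremum satisfies the same inequalities as a single sum. Sharp variance constants were later obtained by Bousquet [6] and by Klein and Rio [10].

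Massart's lemma also led to general exponential and moment inequalities [5, 4], and then to higher order versions [7]. For example, Theorem 2 of [4] implies that
$$\|Z-\mathbb EZ\|_p\le C\sqrt p\,\Big\|\Big(\sum_i\Delta_i^2\Big)^{1/2}\Big\|_p,\qquad p\ge2. \tag{2}$$

These arguments treat one family of test functions at a time, and the resulting bounds need not have the right order even for sums. The two sides of (2), for instance, differ by a factor of order $\sqrt p$ when $Z$ is a single sign. Comparisons with linear statistics are available under further assumptions, such as separate convexity [12] or small second differences [14]. This suggests a general version of Massart's question.

(S) *Is there a numerical constant $C$ such that $Z-\mathbb EZ\preceq CW$ for every integrable statistic $Z$?*

### 1.2. *Pisier's inequality on the discrete cube*

Let $\omega$ be uniform on $Q=\{-1,1\}^n$, and let $x^i$ denote $x\in Q$ with its $i$th coordinate reversed. For a function $f$ on $Q$, put
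$$D_if(x)=\frac{f(x)-f(x^i)}2,\qquad \bar f=f(\omega)-\mathbb Ef(\omega),\qquad R_f=\sum_{i=1}^n\varepsilon_iD_if(\omega).$$
On the cube, (S) is a strengthening of Pisier's inequality
$$\|\bar f\|_p\le C\,\|R_f\|_p. \tag{3}$$

Pisier [17] proved (3) in every Banach space with $C=O(\log n)$. Talagrand [20] showed that the logarithm is necessary in general, but that for real functions $C$ may be taken to depend on $p$ only. Wagner [22] obtained a numerical constant for $p=\infty$. For real functions and finite $p$, the best dimension-free bound known to us is $O(\sqrt p)$, which follows from (2) or from [1].

Ivanisvili, van Handel and Volberg [9] proved that, for finite $p$, the constant can be taken independent of $n$ exactly in spaces of finite cotype. For $\ell_r$, the upper bounds in [8, 9] grow like a power of $r$, whereas Talagrand's example gives a lower bound of order $\log r$.

The paper [9] also contains an inequality for all convex functions, in which the $\varepsilon_i$ are replaced by standardized biased signs. These multipliers are not uniformly bounded, so that inequality does not answer (S).

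### 1.3. *Statement of the results*

Our main result answers (S) in the affirmative.

**THEOREM 2.** *Let $Z=\zeta(X)$ be real-valued and integrable, and define $W$ by (1). Then*
$$Z-\mathbb EZ\ \preceq\ Z-Z'\ \preceq\ 4W. \tag{4}$$
*For the test functions $e^{\lambda z}$, $\lambda\in\mathbb R$, and $|z|^p$, $p\ge2$, the factor $4$ may be replaced by*
$$c_0=\frac\pi2+\log2<2.27 .$$

No boundedness, convexity or smoothness of $\zeta$ is required. For sums, the two sides of the second comparison in (4) have the same law apart from the factor $4$. Theorem 8 below is the corresponding statement on the cube. It gives (3) for real functions with $C=4$ and every $p\ge1$.

When $Z$ is the supremum of an empirical process, the differences $\Delta_i$ involve the maximizers of $n+1$ different samples. At the cost of a larger constant, one maximizer suffices for both tails.

**THEOREM 3.** *Let $X_1,\dots,X_n$ be independent integrable vectors in $\mathbb R^N$. Let $Z=\max_{t\le N}\sum_iX_{i,t}$, and let $\tau=\tau(X)$ be the smallest index attaining the maximum. Then*
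$$Z-\mathbb EZ\ \preceq\ Z-Z'\ \preceq\ 56\sum_{i=1}^n\varepsilon_i\,(X_{i,\tau}-X'_{i,\tau}). \tag{5}$$

Symmetrization is also used uniformly over a family of statistics, as in Lemma 14 of [13]. For nonlinear statistics this has a cost, whose order we determine. We write $|z|_r$ for the $\ell_r$ norm of a vector $z$.

**THEOREM 4.** *Let $Z=\zeta(X)$ be integrable with values in $\mathbb R^N$, and define $W$ by (1). For every nondecreasing convex function $\Psi$ on $\mathbb R_+$,*
$$\mathbb E\Psi(|Z-\mathbb EZ|_\infty)\le\mathbb E\Psi\big([13+\log(2+\log N)]\,|W|_\infty\big). \tag{6}$$
*For every $p\in[1,\infty)$,*
$$\big\||Z-\mathbb EZ|_\infty\big\|_p\le\Big[8+\log\Big(2+\frac{\log N}p\Big)\Big]\,\big\||W|_\infty\big\|_p. \tag{7}$$
*For every $N\ge2$ and every $p$, these factors are optimal up to a numerical multiple, among factors that do not depend on $n$.*

The proofs start from the interpolation identity of [9]. We combine it with a device used in [20] and in Massart's Lemma 8, which is to charge each difference to the endpoint where the function is larger. The point of the combination is that the multipliers of [9] are unbounded on one side only. Once their coefficients are nonnegative, their large values cannot contribute to the right tail. The left tail is handled by applying the same argument to $-f$. We do not claim that the numerical constants are optimal.

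Section 2 contains the reduction to the cube, the interpolation identity and a comparison for sums. Theorems 2 and 3 are proved in Section 3, and Theorem 4 in Section 4. Section 5 gives some explicit consequences.

## 2. Interpolation and comparison

We use the following criterion. If $U$ is centered, $V$ is integrable and symmetric, and
$$\mathbb E(\pm U-u)_+\le\mathbb E(V-u)_+\qquad\text{for all }u\ge0, \tag{8}$$
then $U\preceq V$. Indeed, every convex function on $\mathbb R$ is the sum of an affine function and a positive mixture of the functions $(z-u)_+$ and $(-z-u)_+$ with $u\ge0$. Recall also that $aV\preceq bV$ when $V$ is centered and $0\le a\le b$.

### 2.1. *Reduction to the cube*

For $x\in Q$, let $X^x$ have $i$th coordinate $X_i$ if $x_i=1$ and $X_i'$ otherwise. Take $\omega$ independent of $(X,X')$.

**LEMMA 5.** *Let $Z=\zeta(X)$ be integrable with values in $\mathbb R^N$. Conditionally on $(X,X')$, define $f(x)=\zeta(X^x)$, and define $\bar f$ and $R_f$ accordingly. Then $2R_f$ has the law of $W$. For every convex $\Psi:\mathbb R^N\to\mathbb R$,*
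$$\mathbb E\Psi(Z-\mathbb EZ)\le\mathbb E\Psi(Z-Z')\le\tfrac12\mathbb E\Psi(2\bar f)+\tfrac12\mathbb E\Psi(-2\bar f). \tag{9}$$

PROOF. The pair $(X^\omega,X^{-\omega})$ has the law of $(X,X')$. Hence $(2D_if(\omega))_i$ has the law of $(\Delta_i)_i$, and $f(\omega)-f(-\omega)$ has the law of $Z-Z'$. If $m$ is the average of $f$ over $Q$, then $f(\omega)-f(-\omega)$ is the midpoint of $2(f(\omega)-m)$ and $-2(f(-\omega)-m)$. Both inequalities now follow from Jensen's inequality. □

### 2.2. *An interpolation identity*

For $0<\theta\le\pi/2$, let $\xi_1,\dots,\xi_n$ be independent signs with mean $\cos\theta$. With products taken coordinatewise, set
$$T_\theta f(y)=\mathbb Ef(y\xi),\qquad \eta_i=\frac{\xi_i-\cos\theta}{\sin\theta}.$$
The $\eta_i$ are independent, with mean $0$ and variance $1$, and
$$\eta_i\in\{s,\,-1/s\},\qquad s=\tan(\theta/2)\le1. \tag{10}$$
The case $\gamma=0$ of the next identity is due to Ivanisvili, van Handel and Volberg [9].

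**PROPOSITION 6.** *For $f:Q\to\mathbb R$, $y\in Q$ and any real number $\gamma$,*
$$-\frac{d}{d\theta}T_\theta f(y)=\mathbb E\sum_{i=1}^n\eta_i\,\big(D_if+\gamma|D_if|\big)(y\xi). \tag{11}$$

PROOF. For every function $h$ on $Q$,
$$\mathbb E[\eta_ih(y\xi)]=\tan\theta\;T_\theta D_ih(y),\qquad -\frac d{d\theta}T_\theta h=\tan\theta\sum_iT_\theta D_ih.$$
It suffices to check these identities for $h(x)=\prod_{j\in J}x_j$. In that case $T_\theta h=(\cos\theta)^{|J|}h$ and $D_ih=\mathbb 1_{i\in J}h$, and we use $\mathbb E[\eta_i\xi_i]=\sin\theta$.

Now $D_if$ is odd in $x_i$, while $|D_if|$ does not depend on $x_i$. Therefore $D_i(D_if+\gamma|D_if|)=D_if$, and (11) follows. □

The left-hand side of (11) has integral $f(y)-\mathbb Ef$ over $(0,\pi/2)$, and $\gamma$ may depend on $\theta$. Moreover, if $y$ is drawn uniformly and independently of $\xi$, then $y\xi$ is uniform and independent of $\xi$. We shall use these facts without further comment.

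### 2.3. *Sums with bounded upward increments*

Inequality (12) below is a comparison of Bentkus [2]; see also Pinelis [16]. We include its proof. Inequality (13) is what allows us to treat all convex functions.

**LEMMA 7.** *Let $a_i\ge0$, and let $Y_i$ be independent centered variables with $Y_i\le a_i$ and $\mathbb EY_i^2\le a_i^2$. Put $S=\sum_iY_i$ and $R=\sum_ia_i\varepsilon_i$. Then*
$$\mathbb E(S-v)_+^2\le\mathbb E(R-v)_+^2\qquad\text{for all }v\in\mathbb R, \tag{12}$$
$$\mathbb E(S-u)_+\le\mathbb E\big(\tfrac53R-u\big)_+\qquad\text{for all }u\ge0. \tag{13}$$

PROOF. By scaling and replacing the summands one at a time, it suffices to prove (12) for $n=1$ and $a_1=1$. For $v\ge1$ both sides vanish. For $v\le-1$ the left-hand side is at most $1+v^2$, which is the right-hand side. For $|v|<1$ we have $(y-v)_+\le\frac{1-v}2|1+y|$ whenever $y\le1$. The left-hand side is then at most $(1-v)^2/2$, which is again the right-hand side.

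Let $\sigma^2=\sum_ia_i^2$, which we may assume positive. We claim that
$$\mathbb E(R-v)_+^2\le\sqrt2\,\sigma\,\mathbb E(R-v)_+\qquad\text{for }v\ge0. \tag{14}$$
Set $h=(R-v)_+$, and let $h_{i,\pm}$ be its values when $\varepsilon_i$ is set to $\pm1$. Since $0\le h_{i,+}-h_{i,-}\le2a_i$,
$$\mathbb Eh^3\le\mathbb E[Rh^2]=\sum_i\frac{a_i}2\,\mathbb E\big[h_{i,+}^2-h_{i,-}^2\big]\le\sum_ia_i^2\,\mathbb E[h_{i,+}+h_{i,-}]=2\sigma^2\,\mathbb Eh.$$
Together with $(\mathbb Eh^2)^2\le\mathbb Eh\;\mathbb Eh^3$, this proves (14). Taking $v=0$ gives Szarek's inequality [18],
$$\mathbb E|R|\ge\sigma/\sqrt2. \tag{15}$$

To prove (13), suppose first that $u\ge3\sigma/5$, and put $v=3u/5$. For every real $z$ we have $(z-u)_+\le(z-v)_+^2/(4(u-v))$. By (12) and (14),
$$\mathbb E(S-u)_+\le\frac{5\sqrt2\,\sigma}{8u}\,\mathbb E(R-v)_+\le\frac53\,\mathbb E(R-v)_+=\mathbb E\big(\tfrac53R-u\big)_+ .$$
If $0\le u\le3\sigma/5$, then (15) and the symmetry of $R$ give
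$$\mathbb E|S-u|\le\sqrt{\sigma^2+u^2}\le\frac{\sqrt{34}}5\,\sigma\le\frac{5\sigma}{3\sqrt2}\le\mathbb E\big|\tfrac53R\big|\le\mathbb E\big|\tfrac53R-u\big|.$$
Since $S$ and $R$ are centered, this is (13). □

The functions $e^{\lambda z}$, $\lambda>0$, and $z_+^p$, $p\ge2$, are positive mixtures of the functions $(z-v)_+^2$. Thus (12) also gives
$$\mathbb Ee^{\lambda S}\le\mathbb Ee^{\lambda R},\qquad \mathbb ES_+^p\le\mathbb ER_+^p. \tag{16}$$

## 3. Real-valued statistics

### 3.1. *The symmetrization inequality*

We first work on the cube.

**THEOREM 8.** *For every $f:Q\to\mathbb R$,*
$$\bar f\preceq4R_f. \tag{17}$$
*For the test functions $e^{\lambda z}$, $\lambda\in\mathbb R$, and $|z|^p$, $p\ge2$, the factor $4$ may be replaced by $c_0$.*

*Moreover, suppose that $a:Q\to\mathbb R^n$ satisfies $D_if\le|a_i|$ for all $i$. Then, for all $u\ge0$,*
$$\mathbb E(\bar f-u)_+\le\mathbb E\Big(\frac{5\pi}3\langle a(\omega),\varepsilon\rangle-u\Big)_+\qquad\text{and}\qquad\mathbb E|\bar f|\le\pi\,\mathbb E|a(\omega)|_2. \tag{18}$$

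PROOF. With $s$ as in (10), choose $\gamma=(1-s)/(1+s)$. Then
$$D_if+\gamma|D_if|=c(\theta)\big[(D_if)_+-s\,(D_if)_-\big],\qquad c(\theta)=\frac2{1+\tan(\theta/2)}.$$
A primitive of $c$ is $\theta+2\log(\cos(\theta/2)+\sin(\theta/2))$, so that $\int_0^{\pi/2}c(\theta)\,d\theta=c_0$. Integrating (11) and applying Jensen's inequality, we obtain for every convex $\Psi$
$$\mathbb E\Psi(\bar f)\le\int_0^{\pi/2}\mathbb E\Psi\Big(c_0\sum_iY_i\Big)\,\frac{c(\theta)}{c_0}\,d\theta, \tag{19}$$
where
$$Y_i=\eta_i\big[(D_if(\omega))_+-s\,(D_if(\omega))_-\big]$$
and $\omega$ is independent of $\eta$.

Condition on $\omega$. The $Y_i$ are independent and centered, with variances at most $|D_if(\omega)|^2$. We also have $Y_i\le|D_if(\omega)|$. When $D_if(\omega)\ge0$ this follows from $\eta_i\le1$, and otherwise from $-s\eta_i\le1$. Lemma 7 therefore applies with $a_i=|D_if(\omega)|$, and (19) gives
$$\mathbb E(\bar f-u)_+\le\mathbb E\big(\tfrac53c_0R_f-u\big)_+\qquad\text{for }u\ge0 .$$
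The same bound holds for $-f$, because $R_f$ is symmetric. Since $5c_0/3<4$, criterion (8) proves (17). Using (16) in place of (13), for both $f$ and $-f$, proves the assertion about $c_0$.

For (18), choose $\gamma=1$ instead. Then (19) holds with $c(\theta)=2$, with $\pi$ in place of $c_0$, and with $Y_i=\eta_i(D_if(\omega))_+$. Given $\omega$, this variable is at most $|a_i(\omega)|$ and has variance at most $a_i(\omega)^2$. The first inequality in (18) follows from (13), and the second from the Cauchy–Schwarz inequality. □

PROOF OF THEOREM 2. Condition on $(X,X')$ and apply Theorem 8 to the functions $2f$ and $-2f$ in (9). Then use the fact that $2R_f$ has the law of $W$. □

REMARK 1. (i) By the central limit theorem, (17) implies Theorem 1 up to the value of the constant. It also follows that the constant in (17) cannot be smaller than $\pi/2$. That value is needed in Theorem 1 when $\Psi(z)=|z|$ and $f$ approximates the sign function.

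(ii) The positive parts of the $\Delta_i$ do not suffice in (4). Let the $X_i$ be uniform on $\{0,1\}$, and let $Z=\sum_{k=1}^{X_1+\dots+X_n}1/k$. Then $\sum_i(\Delta_i)_+\le1$, while $Z-\mathbb EZ$ takes a value of order $-\log n$.

### 3.2. *Suprema of empirical processes*

For convex functions, (18) controls the right tail. For the left tail we use Talagrand's inequality [19]: if $A\subset Q$ is nonempty and $d_A$ is the Euclidean distance to its convex hull, then
$$\mathbb P[\omega\in A]\;\mathbb E\exp\big(d_A(\omega)^2/8\big)\le1. \tag{20}$$
The division into blocks in the following proof is due to Montgomery-Smith [15].

**PROPOSITION 9.** *Suppose that $f:Q\to\mathbb R$ and $g:Q\to\mathbb R^n$ satisfy $f(x)-f(y)\le\langle g(x),x-y\rangle$ for all $x,y\in Q$. Then*
$$\bar f\preceq56R,\qquad\text{where }R=\langle g(\omega),\varepsilon\rangle .$$

PROOF. We may assume that $g$ is not identically zero. Since $D_if\le|g_i|$, inequality (18) gives the half of (8) that concerns $\bar f$. Set $U=-\bar f$, fix $u\ge0$, and let $\alpha=\mathbb P[U>u]$. It remains to prove that
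$$\mathbb E(U-u)_+\le\mathbb E(56R-u)_+. \tag{21}$$
If $\alpha>1/2$, then (18) and the symmetry of $R$ give
$$\mathbb E(U-u)_+\le\mathbb EU_+-\frac u2=\mathbb E\bar f_+-\frac u2\le\mathbb E(56R)_+-\frac u2\le\mathbb E(56R-u)_+.$$
We may therefore assume that $0<\alpha\le1/2$. Put $\ell=\lfloor\log_2(1/\alpha)\rfloor\ge1$ and
$$k(x)=\max\{\langle g(x),w\rangle:\ |w|_\infty\le1,\ |w|_2^2\le\ell\},\qquad m=\tfrac12\,\mathbb Ek(\omega)>0 .$$

We first bound the right-hand side of (21) from below. Given $\omega$, take $w$ attaining $k(\omega)$. Divide the coordinates into consecutive blocks $J$, closing a block as soon as $\sum_{i\in J}w_i^2>1$. There are at most $\ell$ blocks, and each satisfies $|w_J|_2\le\sqrt2$. Let
$$R_J=\sum_{i\in J}g_i(\omega)\varepsilon_i,\qquad \rho=\prod_J(1+\operatorname{sign}R_J),$$
with $\operatorname{sign}0=0$. Then $0\le\rho\le2^\ell\le1/\alpha$ and $\mathbb E[\rho\mid\omega]=1$. By (15),
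$$\mathbb E[\rho R\mid\omega]=\sum_J\mathbb E\big[|R_J|\ \big|\ \omega\big]\ge\frac1{\sqrt2}\sum_J|g_J(\omega)|_2\ge\frac{k(\omega)}2 .$$
Consequently,
$$\mathbb E(56R-u)_+\ge\alpha\,\mathbb E[\rho\,(56R-u)]\ge\alpha(56m-u). \tag{22}$$

Next let $M$ be a median of $f(\omega)$. By Markov's inequality, the set $B=\{f\ge M,\ k\le8m\}$ has probability at least $1/4$. For $r\ge1$, put $A_r=\{f<M-16mr\}$.

If $x\in B$ and $y$ lies in the convex hull of $A_r$, then $\langle g(x),x-y\rangle>16mr$. The vector $w=(x-y)/(2r)$ thus satisfies $|w|_\infty\le1$ and $\langle g(x),w\rangle>k(x)$, which forces $|w|_2^2>\ell$. By (20),
$$\mathbb P[\omega\in A_r]\le4e^{-r^2\ell/2}.$$
Since $1/\alpha\le2^{\ell+1}$ and $\int_2^\infty e^{-r^2\ell/2}dr\le e^{-2\ell}/(2\ell)$, it follows that
$$\mathbb E[M-f(\omega)\mid U>u]\le32m+\frac{16m}\alpha\int_2^\infty4e^{-r^2\ell/2}\,dr\le(32+128e^{-2})\,m .$$
Also $|g|_2\le k$, so (18) gives $\mathbb Ef-M\le\mathbb E|\bar f|\le2\pi m$. As $32+128e^{-2}+2\pi<56$, we conclude that $\mathbb E(U-u)_+\le\alpha(56m-u)$. Together with (22), this proves (21). □

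PROOF OF THEOREM 3. In Lemma 5 we now have
$$f(x)=\max_t\sum_i\Big(\frac{X_{i,t}+X'_{i,t}}2+x_i\,\frac{X_{i,t}-X'_{i,t}}2\Big).$$
Proposition 9 applies with $g_i(x)=(X_{i,t}-X'_{i,t})/2$, evaluated at $t=\tau(X^x)$. Since $(X^\omega,X^{-\omega})$ has the law of $(X,X')$, the variable $2\langle g(\omega),\varepsilon\rangle$ has the law of the sum in (5). That sum is symmetric, so (9) completes the proof. □

## 4. Maxima of several statistics

### 4.1. *Upper bounds*

For vector-valued functions we divide the interpolation into two parts. The multipliers are bounded when $\theta$ is not small, and the one-sided comparison handles small $\theta$.

**PROPOSITION 10.** *Let $2\le r<\infty$ and $1\le p\le r$. Let $|\cdot|$ be either $|\cdot|_r$ or $|\cdot|_\infty$ on $\mathbb R^N$, and let $b\ge1$ satisfy $|\cdot|_r\le b\,|\cdot|$. For every $f:Q\to\mathbb R^N$,*
$$\big\||\bar f|\big\|_p\le\Big(2+2\log(2\pi b)+\log\frac rp\Big)\big\||R_f|\big\|_p. \tag{23}$$

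PROOF. Put $\beta=2\sqrt{r/p}$ and $\theta_0=1/(2b\beta)$. Every real Rademacher sum $R$ satisfies $\|R\|_r\le\beta\|R\|_p$. For $p\ge2$, this follows from Bonami's inequality [3],
$$\|R\|_r\le\sqrt{(r-1)/(p-1)}\,\|R\|_p.$$
For $p<2$, combine the case $p=2$ of Bonami's inequality with (15).

The $\eta_i$ are centered and bounded in absolute value by $\cot(\theta/2)\le2/\theta$. Hence $\eta_i\preceq(2/\theta)\varepsilon_i$. Using (11) with $\gamma=0$ and replacing the multipliers one at a time, we get
$$\big\||T_{\theta_0}f(\omega)-\mathbb Ef|\big\|_p\le2\log\Big(\frac\pi{2\theta_0}\Big)\big\||R_f|\big\|_p. \tag{24}$$

It remains to bound $h=f-T_{\theta_0}f$. Apply (11) with $\gamma=1$ to each coordinate $f_t$, and put $S_t=\sum_i\eta_i(D_if_t(\omega))_+$. With positive parts taken coordinatewise,
$$\big\||h_+(\omega)|\big\|_p\le2\int_0^{\theta_0}\big\||S_+|\big\|_p\,d\theta.$$
In the next display, all expectations are conditional on $\omega$. By (16), the choice of $\beta$ and Minkowski's inequality,
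$$\big(\mathbb E|S_+|^p\big)^{1/p}\le\Big(\sum_t\mathbb E(S_t)_+^r\Big)^{1/r}\le\beta\Big(\sum_t\big(\mathbb E|R_{f_t}|^p\big)^{r/p}\Big)^{1/r}\le\beta\big(\mathbb E|R_f|_r^p\big)^{1/p}.$$
The same argument applies to $-f$, so
$$\big\||h(\omega)|\big\|_p\le4\theta_0b\beta\,\big\||R_f|\big\|_p=2\,\big\||R_f|\big\|_p.$$
Adding (24) proves (23). □

The next lemma shows that, in any normed space, the first moment controls all nondecreasing convex functions of the norm.

**LEMMA 11.** *Let $f$ map $Q$ into a real normed space, and suppose that $\mathbb E|\bar f|\le K\,\mathbb E|R_f|$ for some $K>0$. For every nondecreasing convex $\Psi$ on $\mathbb R_+$,*
$$\mathbb E\Psi(|\bar f|)\le\mathbb E\Psi\big((K+5\pi/3)\,|R_f|\big).$$

PROOF. Put $c=5\pi/3$ and $h(x)=|f(x)-\mathbb Ef|$. Choose a linear functional $L_x$ of norm at most one with $L_x(f(x)-\mathbb Ef)=h(x)$. Then $D_ih(x)\le L_x(D_if(x))$. Applying (18) to $h$ with $a_i(x)=L_x(D_if(x))$ gives
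$$\mathbb E(\bar h-u)_+\le\mathbb E(c|R_f|-u)_+\qquad\text{for }u\ge0.$$
Hence $\mathbb E\Phi(\bar h_+)\le\mathbb E\Phi(c|R_f|)$ for every nondecreasing convex $\Phi$ on $\mathbb R_+$. Since $|\bar f|\le K\,\mathbb E|R_f|+\bar h_+$, convexity gives
$$\mathbb E\Psi(|\bar f|)\le\frac K{K+c}\,\Psi\big((K+c)\mathbb E|R_f|\big)+\frac c{K+c}\,\mathbb E\Psi\Big(\frac{K+c}c\,\bar h_+\Big)\le\mathbb E\Psi\big((K+c)|R_f|\big).\qquad\square$$

### 4.2. *Proof of Theorem 4*

Apply Proposition 10 to $|\cdot|_\infty$ with $r=2p+\log N$ and $b=e$. The factor in (23) is then at most $7.7+\log(2+p^{-1}\log N)$, and Lemma 5 gives (7). Taking $p=1$ and applying Lemma 11 before Lemma 5 gives (6), because $7.7+5\pi/3<13$.

For optimality we adapt Talagrand's example [20]. Let $n=\lfloor\log_2N\rfloor$ and let $X$ be uniform on $Q$. Index the statistics by $y\in Q$, with repetitions if necessary. Put
$$Z_y=\phi(d(X,y)),\qquad\phi(d)=\log\big(d+\sqrt{np}\,\big),$$
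where $d(X,y)$ is the Hamming distance. By concavity, $\mathbb EZ_y\ge(\phi(0)+\phi(n))/2$ for every $y$. Choosing $y=X$ gives
$$|Z-\mathbb EZ|_\infty\ge\tfrac12\log\big(1+\sqrt{n/p}\,\big).$$

On the other hand, let $\chi_i=\varepsilon_i\mathbb 1_{X_i'\ne X_i}$ and $d=d(X,y)$. Then
$$W_y=\big(\phi(d)-\phi(d+1)\big)\sum_i\chi_i+\big(\phi(d+1)-\phi(d-1)\big)\sum_{i:\,X_i\ne y_i}\chi_i ,$$
where the last term is absent if $d=0$. For $d\ge1$ we have $\phi(d+1)-\phi(d-1)\le2/d$. Therefore
$$|W|_\infty\le\frac1{\sqrt{np}}\Big|\sum_i\chi_i\Big|+2,$$
and Khintchine's inequality gives $\||W|_\infty\|_p\le3$.

Any factor valid in (7) for all $n$ is thus at least $\frac16\log(1+\sqrt{\lfloor\log_2N\rfloor/p})$. It is also at least $1/2$, as one sees by taking every statistic equal to $X_1$. The larger of these two bounds has order $\log(2+p^{-1}\log N)$. The case $p=1$ proves the optimality of (6). □

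REMARK 2. (i) Apply Proposition 10 with $b=1$, and the preceding example with $N=\lfloor e^r\rfloor$. For $2\le r<\infty$ and $1\le p\le r$, the best constant in Pisier's inequality (3) for $\ell_r$-valued functions, uniformly in $n$, is then seen to have order $1+\log(r/p)$.

(ii) By Lemma 11 and the theorem of [9] recalled in Section 1.2, a Banach space of finite cotype satisfies (3) with one constant for all $n$ and all $p\ge1$.

## 5. Some explicit consequences

Theorem 2 is used by conditioning and then applying an inequality for sums.

**COROLLARY 12.** *Let $Z=\zeta(X)$ be real-valued and integrable, and let $\Delta_1^*\ge\dots\ge\Delta_n^*$ be the ordered values of the $|\Delta_i|$. For $\lambda\in\mathbb R$, $p\ge2$ and $x>0$,*
$$\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\mathbb E\prod_i\cosh(c_0\lambda\Delta_i), \tag{25}$$
$$\|Z-\mathbb EZ\|_p\le c_0\,\Big\|\sum_{i\le p}\Delta_i^*+\sqrt p\,\Big(\sum_{i>p}(\Delta_i^*)^2\Big)^{1/2}\Big\|_p, \tag{26}$$
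$$\mathbb P\big[|Z-\mathbb EZ|\ge8x\big]\le\frac1x\int_x^\infty\mathbb P\big[|W|>u\big]\,du. \tag{27}$$

PROOF. For (25), integrate over the signs. For (26), condition on $(X,X')$, bound the $\lfloor p\rfloor$ largest terms of $W$ by their absolute values, and apply Khintchine's inequality to the others. For (27), take $\Psi(z)=(|z|-4x)_+$ in (4) and use Markov's inequality. □

Up to a numerical factor, (26) implies (2). It also has the correct order for a single sign, where (2) loses a factor $\sqrt p$.

Since the constant in (4) does not depend on the laws of the $X_i$, the inequality also passes to Poisson limits.

**COROLLARY 13.** *Let $\Pi,\Pi'$ be independent Poisson processes with the same finite intensity measure, and let $F$ be a bounded measurable functional. With independent signs attached to the points,*
$$F(\Pi)-\mathbb EF(\Pi)\ \preceq\ 4\sum_{z\in\Pi}\varepsilon_z\big(F(\Pi)-F(\Pi-\delta_z)\big)+4\sum_{z\in\Pi'}\varepsilon_z\big(F(\Pi+\delta_z)-F(\Pi)\big).$$

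PROOF. Give each point an independent uniform label in $\{1,\dots,n\}$. Apply Theorem 2 to the $n$ independent processes determined by the labels. With probability tending to one, all labels are distinct. On that event, given the points, $4W$ has the same law as the right-hand side above.

In all cases, $|W|$ is at most $2\sup|F|$ times the total number of points. Dominated convergence therefore gives the comparison for each test function $(\pm z-u)_+$, and (8) completes the proof. □

REMARK 3. Talagrand's inequality for empirical processes follows from Theorem 3 without truncation. Suppose that $|X_{i,t}-X'_{i,t}|\le b$, and put
$$v=\mathbb E\max_t\sum_i(X_{i,t}-X'_{i,t})^2,\qquad \mu=56\lambda.$$
By (5),
$$\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\mathbb Ee^{H},\qquad H=\max_t\sum_i\log\cosh\big(\mu(X_{i,t}-X'_{i,t})\big).$$
The summands of $H$ lie in $[0,L]$, where $L=\log\cosh(\mu b)$. For $\lambda\ne0$, Massart's Poissonian bound ([13], Theorem 10) gives $\log\mathbb Ee^H\le L^{-1}(e^L-1)\,\mathbb EH$. Consequently,
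$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\tfrac12\,\mu^2v\cosh(\mu b)\qquad\text{for every real }\lambda.$$
This is a Bennett-type bound for both tails. Its constants are much weaker than those of [6, 10, 13]. What Theorem 3 adds is a comparison for every convex test function, with no assumption on the summands beyond independence and integrability.
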